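\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Replicator Dynamics, Random Matching and\\ $\Phi$-Regret in Zero-Sum Games of Any Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In generic $2\times2$ games, replicator dynamics (RD) has no regret even against deviations that depend on the learner's mixed strategy. For a fixed pair of players, this property can fail already in Rock--Paper--Scissors. We show that it returns in zero-sum games of any size, with no change to the learning rule, when players occasionally change opponents. Let $N$ players be matched at random along a regular bipartite graph of degree at least two, for matches of memoryless duration, starting from randomly perturbed strategies. In every zero-sum game with a unique or a fully mixed equilibrium, the expected mosaic regret per player after playing time $T$ is $\widetilde O(\min\{T^{2/3},\sqrt{NT}\})$. The same bound holds for multiplicative weights with step size of order $1/T$. We then consider RD in $n\times n$ zero-sum games whose equilibrium is unique and fully mixed, with uniform matching among at least $n+1$ players per side. The law of the state converges, from every interior initial condition, to the Liouville measure on a level set of the total KL divergence if and only if the game cannot be lumped into a smaller one. This condition is generic. Under it, mosaic regret is almost surely sublinear from every interior initial condition, and for $n\ge3$ the order $\sqrt T$ cannot be improved.
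\end{abstract}

\section{Introduction}\label{sec:intro}

Regret is the main tool for describing learning dynamics that do not settle at an equilibrium. The description becomes finer as the class $\Phi$ of deviations available in hindsight grows, from fixed actions, to swaps of one action for another \citep{BM07}, to nonlinear maps of the mixed strategy \citep{GJ03,SL07,GGM08}. The algorithms built for the larger classes keep many more statistics than the simple rules studied in evolutionary game theory, and they typically solve a fixed-point problem at each step. When do the simple rules enjoy the strong guarantees anyway?

\citet{P21} proved that replicator dynamics (RD) does so in generic $2\times2$ games. In the cyclic case the reason is that, conditionally on a player's own mixed strategy, the opponent plays the Nash strategy on average. They introduced \emph{mosaic regret}, which allows a different affine deviation on each cell of a partition of the simplex, and found numerical signs of the same behavior in three $3\times3$ zero-sum games. They also observed that it fails for two identically initialized players of Rock--Paper--Scissors. They left two questions: what happens in larger games, and what happens for the discrete-time multiplicative weights update (MWU)?

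Later work shows why these questions are difficult. Against an adversary, mirror descent has no regret essentially only for deviations with zero circulation in its own geometry \citep{SFJ26}. With three actions, RD fails this test even for a swap of two actions. In generic symmetric zero-sum games, two identically initialized no-swap-regret learners must spend most of their time near equilibrium \citep{PPS24}, which cycling RD learners do not. The bounded swap regret found for chaotic RD by \citet{PGLM26} again concerns players with two actions.

In this paper we answer both questions positively for zero-sum games in the traditional setting of evolutionary game theory, a population whose members are matched at random. A pair plays and learns for a random time, and then a new pair is drawn. Our main result (Theorem~\ref{thm:main}) needs each player to have just two possible opponents, so four players suffice. It covers every zero-sum game with a unique or a fully mixed equilibrium, and hence almost every zero-sum game. For $N$ players on a regular matching graph, with randomly perturbed initial strategies, it bounds the expected regret per player by $\widetilde O(\min\{T^{2/3},\sqrt{NT}\})$. This applies to any finite class of Borel deviations and to mosaic regret, for RD and for MWU with small steps.

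The proof uses a third player. While the opponent $j$ of player $i$ is matched with another player $l$, the strategy of $i$ is frozen, and the \emph{external} regret guarantees of $j$ and $l$ force $j$ to play optimally on average. So if the law of the population's state is nearly unchanged by such a match, then $j$ is nearly optimal conditionally on the strategy of $i$. The law is indeed nearly unchanged most of the time. Changing it produces entropy, the dynamics never destroy entropy, and only $O(\log T)$ entropy per player can be produced.

Our second result (Theorem~\ref{thm:ergodic}) removes the random initialization and identifies the long-run behavior. It concerns RD in $n\times n$ zero-sum games with a unique, fully mixed equilibrium, under uniform matching with at least $n+1$ players per side. We give a necessary and sufficient condition on the game for the population to forget everything about every initial state except the total KL divergence from equilibrium. The condition is generic, and it holds in all three games of \citet{P21}. Under it, their description of the average opponent holds from every interior initial condition. It also follows that swap regret is of order at least $\sqrt T$ when $n\ge3$, so our bound for fixed $N$ is tight up to logarithms.

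Section~\ref{sec:prelim} describes the model and Section~\ref{sec:regret} defines regret in it. Section~\ref{sec:analysis} proves the regret bound. Section~\ref{sec:ergodic} proves the ergodic theorem and the lower bound. Section~\ref{sec:examples} treats examples, and Section~\ref{sec:discussion} discusses related work and limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game Theory}

A zero-sum game is given by the row player's payoff matrix $A$. Each side has at least $2$ and at most $n$ actions. After subtracting a constant and rescaling time, we assume that the value is $0$ and that all entries lie in $[-1,1]$. An equilibrium $(x^*,y^*)$ then satisfies $Ay^*\le0$ and $A^\top x^*\ge0$.

We call the game \emph{admissible} if it has a unique equilibrium or a fully mixed one, and we fix such an equilibrium. Almost every zero-sum game has a unique equilibrium. A unique equilibrium is strictly complementary: $(Ay^*)_a<0$ whenever $x^*_a=0$, and likewise for the column player \citep{BKS50}.

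\subsection{Replicator Dynamics}

The \emph{score} of an interior strategy $x$ is $\xi=\log x$, taken modulo the all-ones vector $\one$. As coordinates we use the logarithms of the ratios of each probability to the last one. The derivative of $\xi\mapsto x$ is $S(x)=\operatorname{diag}(x)-xx^\top$. The form $\langle v,S(x)w\rangle$ is the covariance of $v$ and $w$ under $x$, and is an inner product on scores.

For a row player with strategy $x$ and score $\xi$, and a column player with strategy $y$ and score $\zeta$, RD reads
\begin{equation}\label{eq:rd}
\dot\xi=Ay,\qquad \dot\zeta=-A^\top x .
\end{equation}
MWU with step size $\eta>0$ is the Euler scheme for \eqref{eq:rd}. We let each of its rounds last for time $\eta$, with strategies constant during a round, and we write $\eta=0$ for RD. A \emph{duration} is any $s\ge0$ if $\eta=0$, and a nonnegative integer multiple of $\eta$ otherwise. The following fact is known \citep{Hof96,CP19}.

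\begin{lemma}\label{lem:volume}
For $0\le\eta\le1/2$, the evolution of $(\xi,\zeta)$ over any duration is a diffeomorphism with Jacobian determinant at least $1$. For RD the determinant equals $1$.
\end{lemma}

\begin{proof}
The field \eqref{eq:rd} is bounded and divergence-free, which settles RD. It is $1$-Lipschitz when each score is measured by its largest minus its smallest entry and we take the maximum over the two players. So an MWU step is a diffeomorphism. Its determinant is $\det(I+\eta^2AS(y)A^\top S(x))$. This is at least $1$, because $AS(y)A^\top S(x)$ is self-adjoint and positive semidefinite for the inner product $S(x)$.
\end{proof}

\subsection{Random Matching}

There are $N$ players, placed on a regular bipartite graph of degree at least $2$. Its two sides are the row players and the column players. Player $i$ has strategy $x_i$ and score $\xi_i$. Its payoff matrix and equilibrium strategy $(A_i,x_i^*)$ are $(A,x^*)$ or $(-A^\top,y^*)$, according to its side. The \emph{state} is $z=(\xi_i)_i\in\R^d$, where $d\le Nn$. For an edge $e$, the map $\Psi^e_s$ lets the two players of $e$ learn against each other for time $s$ and leaves all other scores fixed.

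A \emph{match} $\omega=(e,s)$ consists of a uniformly random edge and an independent memoryless duration with mean $\tau>0$. That is, $s$ is exponential if $\eta=0$, and $\Pr(s\ge r\eta)=(\tau/(\tau+\eta))^r$ for $r=0,1,\dots$ otherwise. We write $\pi$ for the law of $\omega$ and $\Psi_\omega=\Psi^e_s$. The population evolves by
\[
Z_{k+1}=\Psi_{\omega_k}(Z_k),
\]
where the matches $\omega_k=(e_k,s_k)$ are independent of each other and of $Z_0$. After $M$ matches, each player has played for expected time
\[
T=2M\tau/N .
\]
We always take $\eta\le\tau$, so that $\E s^2=2\tau^2+\tau\eta\le3\tau^2$. For bounded Borel $g$, both duration laws satisfy
\begin{equation}\label{eq:memoryless}
\E_s\int_0^s g(\Psi^e_tz)\,dt=\tau\,\E_s\,g(\Psi^e_sz).
\end{equation}

For $0<\sigma\le1\le R$, we call $Z_0$ \emph{$(R,\sigma)$-smooth} if it lies in $[-R,R]^d$ and has density at most $\sigma^{-d}$. An example is any fixed state in $[-R+1,R-1]^d$ whose coordinates are perturbed by independent centered uniform noise of width $\sigma$.

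\subsection{Entropy and Hellinger Distance}

We write $\Ent$ for Shannon entropy, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The Hellinger distance $d_H(\mu,\mu')$ is the $L^2$ distance between the square roots of the densities. It is invariant under measurable bijections. Its square is jointly convex and is at most $\KL(\mu\|\mu')$. By Cauchy--Schwarz,
\begin{equation}\label{eq:hellinger}
|\E_\mu g-\E_{\mu'}g|\le d_H(\mu,\mu')\big(\|g\|_{L^2(\mu)}+\|g\|_{L^2(\mu')}\big).
\end{equation}

\section{From Fixed Pairs to $\Phi$-Regret in Populations}\label{sec:regret}

A \emph{deviation} of player $i$ is a Borel map $\phi$ from its simplex to itself. The regret against $\phi$ is accumulated over all the matches in which $i$ takes part:
\[
\Reg_i(\phi)=\sum_{k<M}\ \sum_{j:\,e_k=\{i,j\}}\ \int_0^{s_k}\langle\phi(x_i)-x_i,\,A_ix_j\rangle\,dt ,
\]
with strategies evaluated at $\Psi^{e_k}_t(Z_k)$. This is the usual regret on the stream of payoff vectors that $i$ sees. The player need not know who its opponent is, or that the opponent has changed.

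\begin{definition}[Mosaic regret, \citealp{P21}]
Fix a partition of the simplex of player $i$ into $K$ Borel cells. The mosaic regret $\MR_i$ is the supremum of $\Reg_i(\phi)$ over deviations that agree with an affine map on each cell.
\end{definition}

Mosaic regret is nonnegative, since the identity is allowed, and it dominates swap regret already for $K=1$. The deviations in its definition lie in the unit ball of a space of dimension at most $Kn^2$, with norm $\sup_x\|\phi(x)\|_1$. So for $0<\theta\le1$ they contain a $\theta$-net of size at most $(3/\theta)^{Kn^2}$. Passing to this net changes $\MR_i$ by at most $\theta$ times the playing time of $i$.

Strong swap regret allows all Borel deviations. For this class we bound the expected regret uniformly over the deviation. We do not bound the supremum over all Borel maps chosen after the trajectory is known.

\section{Analysis of Random Matching under $\Phi$-Regret}\label{sec:analysis}

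This section proves the following theorem.

\begin{theorem}\label{thm:main}
Let the game be admissible, let $Z_0$ be $(R,\sigma)$-smooth, and let $T\ge2$. Suppose that all players use RD, or that all use MWU with step size $\eta\le\min\{\tau,1/T\}$. Give each player $i$ a nonempty class $\Phi_i$ of at most $e^H$ deviations, and put $B=H+\log(T/\sigma)$. Then
\[
\frac1N\sum_i\E\max_{\phi\in\Phi_i}\Reg_i(\phi)\ \le\ C\min\big\{B^{1/3}T^{2/3},\ \sqrt{NBT}\big\},
\]
where $C$ depends only on $A$, $\tau$ and $R$.
\end{theorem}

The proof has three steps. We first express external regret through potentials. We then use the potentials of a third player to control the average opponent under any nearly invariant law. Finally, an entropy argument shows that the law of the state is nearly invariant, even after conditioning on the deviations chosen in hindsight. Below, $C$ denotes constants that depend only on $A$, $\tau$ and $R$.

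\subsection{Potentials for External Regret}

Let $c_i=\sum_ax^*_{i,a}\log(1/x_{i,a})\ge0$. Up to a constant, this is $\KL(x_i^*\|x_i)$.

\begin{lemma}\label{lem:potential}
There is a constant $\kappa$, depending only on the admissible game, with the following property. For each edge $e=\{l,j\}$ and each action $a$ of $l$, there is a smooth function $F_a$ of $(\xi_l,\xi_j)$ such that $0\le F_a\le\kappa(c_l+c_j)$ and, along any match on $e$ of duration $s$,
\[
\int_0^s(A_lx_j)_a\,dt\le F_a(z)-F_a(\Psi^e_sz)+\kappa\eta s .
\]
During the match, $c_l+c_j$ increases by at most $\eta s$.
\end{lemma}

\begin{proof}
By symmetry, let $l$ be a row player. We first find $\lambda\ge0$, supported on the support of $x^*$, such that
\begin{equation}\label{eq:farkas}
(Ay)_a\le\sum_b\lambda_b(Ay)_b\qquad\text{for all }y\ge0 .
\end{equation}
If $x^*$ is fully mixed, take the $a$-th unit vector. Otherwise the equilibrium is unique. Let $y$ be a strategy with $(Ay)_b\le0$ for all $b$ in the support of $x^*$. By strict complementarity, $(1-t)y^*+ty$ is optimal for small $t>0$. Hence $y=y^*$ and $(Ay)_a\le0$. By homogeneity this implication holds for all $y\ge0$, and Farkas' lemma gives \eqref{eq:farkas}. Choose $\kappa$ so that $\lambda\le\kappa x^*$ for every $a$, and likewise for the column side.

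Put $u=A_lx_j$ and $v=\langle x_l,u\rangle$, and let primes denote values after one MWU step. Hoeffding's lemma gives
\[
\log x'_{l,b}-\log x_{l,b}\ge\eta(u_b-v)-\eta^2/2 .
\]
Averaging over $b\sim x_l^*$ and using $\langle x^*_l,u\rangle\ge0$ gives $c_l'-c_l\le\eta v+\eta^2/2$. In the same way $c'_j-c_j\le-\eta v+\eta^2/2$. Adding these two bounds proves the last claim. With $G_b=\log(1/x_{l,b})+c_j$, we also obtain $\eta u_b\le G_b-G_b'+\eta^2$. For RD, differentiation gives $\dot c_l+\dot c_j\le0$ and $u_b\le-\dot G_b$. By \eqref{eq:farkas}, the function $F_a=\sum_b\lambda_bG_b$ has the required properties.
\end{proof}

\subsection{Average Opponent Strategies}

For a law $\rho$ on states and an edge $e$, let $\rho_e$ be the law of $\Psi^e_s(z)$, where $z\sim\rho$ and the duration $s$ is independent of $z$. We measure the failure of invariance by
\[
\delta_e=d_H(\rho,\rho_e).
\]
The next lemma bounds what $i$ can earn against $j$, with any deviation, in terms of an edge that does not contain $i$.

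\begin{lemma}\label{lem:third}
Let $i$ and $l$ be distinct neighbors of $j$, let $e=\{l,j\}$, and let $g=\langle\phi(x_i),A_ix_j\rangle$ for a deviation $\phi$. Put $\gamma_e=\E_\rho(c_l+c_j)+\eta\tau$ and $\Gamma_e=\|c_l+c_j\|_{L^2(\rho)}+2\eta\tau$, and suppose that $\Gamma_e<\infty$. Then for every $L>0$,
\[
\E_\rho g\le2\delta_e+\kappa\eta+\min\Big\{\frac{2\delta_e}{\tau}\sqrt{\kappa\gamma_eL}+\frac{\kappa\gamma_e}{L},\ \frac{2\kappa\delta_e\Gamma_e}{\tau}\Big\}.
\]
\end{lemma}

\begin{proof}
Players $i$ and $l$ are on the same side, so $A_i=A_l$. Let $F=\sum_a\phi(x_i)_aF_a$, with $F_a$ from Lemma~\ref{lem:potential}, and let $F^L=\min\{F,L\}$. The weights $\phi(x_i)$ are constant during a match on $e$. We claim that along such a match
\[
\int_0^sg\,dt\le F^L(z)-F^L(\Psi_s^ez)+\int_0^s\big(\mathbb{I}[F\ge L]+\kappa\eta\big)\,dt .
\]
Indeed, over an MWU step that starts with $F<L$, the function $F^L$ decreases by at least as much as $F$, and Lemma~\ref{lem:potential} applies. Over a step that starts with $F\ge L$, the function $F^L$ does not increase, and $g\le1$. For RD, the derivative of $F^L$ is $\dot F\,\mathbb{I}[F<L]$ almost everywhere, and $g\le-\dot F$.

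Taking expectations and using \eqref{eq:memoryless},
\[
\E_{\rho_e}g\le\tau^{-1}\big(\E_\rho F^L-\E_{\rho_e}F^L\big)+\rho_e(F\ge L)+\kappa\eta .
\]
By Lemma~\ref{lem:potential}, $F$ has mean at most $\kappa\gamma_e$ and $L^2$ norm at most $\kappa\Gamma_e$ under both $\rho$ and $\rho_e$. The first term of the minimum comes from \eqref{eq:hellinger}, the inequality $(F^L)^2\le LF$, and Markov's inequality. The second comes from \eqref{eq:hellinger} and $L\to\infty$. Finally, $\E_\rho g\le\E_{\rho_e}g+2\delta_e$ by \eqref{eq:hellinger}.
\end{proof}

\subsection{The Entropy Budget}

Let $W=(\phi_i)_i$ list the deviations that attain the maxima in Theorem~\ref{thm:main}, with ties broken in a fixed order. Then $\Ent(W)\le NH$. For $k<M$ and a value $w$ of positive probability, let $\rho$ be the law of $Z_k$ and let $Q$ be the law of $(Z_k,\omega_k)$, both conditioned on $W=w$. Define $\delta_e$, $\gamma_e$ and $\Gamma_e$ from this $\rho$. We write $\Av$ for the average over a uniform $k<M$, over $w$ distributed as $W$, and over an independent uniform edge $e$.

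\begin{lemma}\label{lem:budget}
Let $\varepsilon^2=\frac{2\tau}{T}\big(3H+n\log\frac{6(R+2T)}{\sigma}\big)$. Then
\[
\Av\,d_H(Q,\rho\otimes\pi)^2\le\varepsilon^2\qquad\text{and}\qquad\Av\,\delta_e^2\le8\varepsilon^2 .
\]
\end{lemma}

\begin{proof}
Put $I_k^+=I(\omega_k;Z_k,W)$ and $I_k^-=I(\omega_k;Z_{k+1},W)$. The match $\omega_k$ is independent of $(Z_0,\omega_0,\dots,\omega_{k-1})$, which determines $Z_k$. By data processing and the chain rule,
\[
\sum_{k<M}I_k^+\le\sum_{k<M}I(\omega_k;W\mid Z_0,\omega_0,\dots,\omega_{k-1})\le\Ent(W)\le NH .
\]
Each $Z_k$ has a finite mean and, by Lemma~\ref{lem:volume}, a bounded density. Together with $I_k^+<\infty$, this makes the entropies below finite. Lemma~\ref{lem:volume} and a change of variables give $h(Z_{k+1}\mid W,\omega_k)\ge h(Z_k\mid W,\omega_k)$. Hence
\[
I_k^--I_k^+=I(\omega_k;Z_{k+1}\mid W)-I(\omega_k;Z_k\mid W)\le h(Z_{k+1}\mid W)-h(Z_k\mid W).
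\]
The right side sums to at most $h(Z_M)-h(Z_0)+\Ent(W)$. Smoothness gives $h(Z_0)\ge d\log\sigma$. A coordinate of the state moves at speed at most $2$ while its owner plays, so each coordinate of $Z_M$ has mean absolute value at most $R+2T$. A real variable with mean absolute value $b$ has entropy at most $1+\log(2b)\le\log(6b)$. Thus $h(Z_M)\le d\log(6(R+2T))$. Since $N/M=2\tau/T$, we conclude that
\begin{equation}\label{eq:budget}
\frac1M\sum_{k<M}(I_k^++I_k^-)\le\varepsilon^2 .
\end{equation}

Let $\rho'$ and $Q'$ be the laws of $Z_{k+1}$ and $(Z_{k+1},\omega_k)$ given $W=w$. The divergences $D^+=\KL(Q\|\rho\otimes\pi)$ and $D^-=\KL(Q'\|\rho'\otimes\pi)$ average over $w$ to $I_k^+$ and $I_k^-$. This proves the first claim. The bijection $(z,\omega)\mapsto(\Psi_\omega z,\omega)$ takes $Q$ to $Q'$. Writing $\Psi_\omega\rho$ for the image of $\rho$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
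\E_{\omega\sim\pi}\,d_H(\Psi_\omega\rho,\rho')^2\le\big(d_H(\rho\otimes\pi,Q)+d_H(Q',\rho'\otimes\pi)\big)^2\le2(D^++D^-).
\end{equation}

Now fix $e$ and take independent durations $s,s'$. The event $s\ge s'$ has probability at least $1/2$, and given this event $s-s'$ has the law of $s$. On this event $d_H(\Psi^e_s\rho,\Psi^e_{s'}\rho)=d_H(\Psi^e_{s-s'}\rho,\rho)$, and ties contribute zero. By symmetry and convexity,
\[
\E\,d_H(\Psi^e_s\rho,\Psi^e_{s'}\rho)^2=2\Pr(s\ge s')\,\E\,d_H(\Psi^e_s\rho,\rho)^2\ge\delta_e^2 .
\]
The left side is at most $4\,\E\,d_H(\Psi^e_s\rho,\rho')^2$. The second claim follows from \eqref{eq:triangle} and \eqref{eq:budget}.
\end{proof}

\subsection{The Regret Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $w=(\phi_i)_i$, let $g_{ij}=\langle\phi_i(x_i),A_ix_j\rangle$. The payoffs actually received in a match sum to zero. So the total regret of its two participants is
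\[
r_w(z,\omega)=\int_0^s(g_{ij}+g_{ji})(\Psi^e_tz)\,dt,\qquad\omega=(e,s),\ e=\{i,j\},
\]
and $|r_w|\le2s$. The quantity to be bounded equals $\frac{T}{2\tau}\Av\,\E_Qr_w$. In particular it is at most $T$.

Apply \eqref{eq:hellinger} to $Q$ and $\rho\otimes\pi$, followed by Cauchy--Schwarz and Lemma~\ref{lem:budget}. Since $\Av\,\E_Qs^2=\E s^2\le3\tau^2$, we get
\[
\Av\,\E_Qr_w\le\Av\,\E_{\rho\otimes\pi}r_w+C\varepsilon .
\]
By \eqref{eq:memoryless} and \eqref{eq:hellinger},
\[
\Av\,\E_{\rho\otimes\pi}r_w=\tau\Av\,\E_{\rho_e}(g_{ij}+g_{ji})\le\tau\Av\,\E_\rho(g_{ij}+g_{ji})+C\varepsilon .
\]

Order the neighbors of each player $j$ cyclically. Bound $\E_\rho g_{ij}$ by Lemma~\ref{lem:third}, taking for $l$ the neighbor of $j$ that follows $i$. Since the degree is at least $2$, we have $l\ne i$. The map $(i,j)\mapsto(l,j)$ permutes the ordered pairs of adjacent players, so the edge $\{l,j\}$ is again uniform.

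It remains to average $\gamma_e$ and $\Gamma_e^2$. Initially $c_i\le2R+\log n$. By Lemma~\ref{lem:potential}, the sum $c=\sum_ic_i(Z_k)$ is at most $N(2R+\log n)+\eta\sum_{k'<M}s_{k'}$. As $\eta M\tau\le N/2$, this gives $\|c\|_{L^2}\le CN$. By regularity, $c_l+c_j$ averages over the edges to $2c/N$. Its square therefore averages to at most $2c^2/N$. Hence $\Av\gamma_e\le C$ and $\Av\Gamma_e^2\le CN$.

By Cauchy--Schwarz and Lemma~\ref{lem:budget}, the regret per player is at most
\[
CT\big(\eta+\varepsilon+\min\{\varepsilon\sqrt L+1/L,\ \varepsilon\sqrt N\}\big).
\]
Take $L=\varepsilon^{-2/3}$ if $\varepsilon\le1$, and use the trivial bound $T$ otherwise. Since $\eta T\le1$ and $\varepsilon^2\le CB/T$, the theorem follows.
\end{proof}

With $H=0$, the theorem gives a single bound on the expected regret for all choices of Borel deviations. For mosaic regret it gives the following.

\begin{corollary}\label{cor:mosaic}
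Let the game be admissible, and give each player a partition into at most $K$ Borel cells.
\begin{enumerate}
\item[(i)] With $Z_0$, $T$ and $\eta$ as in Theorem~\ref{thm:main}, and $B=K\log T+\log(1/\sigma)$,
\[
\frac1N\sum_i\E\,\MR_i\le C\min\big\{B^{1/3}T^{2/3},\sqrt{NBT}\big\}.
\]
\item[(ii)] Under RD, from Lebesgue-almost every initial state, almost surely $\MR_i=o(T)$ for every $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply the theorem to the $(1/T)$-nets of Section~\ref{sec:regret}. Then $H=Kn^2\log(3T)$, and the nets cost at most $1$ in expectation.

For (ii), let $Z_0$ be uniform on $[-R,R]^d$. Since mosaic regret is nonnegative, (i) gives $\E\,\MR_i=O(\sqrt{M\log M})$ for each $i$. By Markov's inequality and Borel--Cantelli, $\MR_i/M\to0$ almost surely as $M$ runs through the cubes. Between consecutive cubes, $\MR_i$ changes by at most twice the elapsed time, which is almost surely $o(M)$. Apply Fubini's theorem for each integer $R$.
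\end{proof}

\begin{remark}
For MWU with $\eta=1/T$, a player plays $t=T^2$ rounds in expectation, so the step size is the customary $t^{-1/2}$. Regret summed over rounds is $1/\eta$ times the regret above. The expected mosaic regret per player is thus $\widetilde O(t^{5/6})$ uniformly in $N$, and $\widetilde O(t^{3/4})$ for fixed $N$. Here a match lasts $\tau\sqrt t$ rounds on average.
\end{remark}

\section{Linking $\Phi$-Regret to Ergodicity}\label{sec:ergodic}

The counterexample of \citet{P21} uses a null set of initial conditions, about which Corollary~\ref{cor:mosaic} says nothing. We now treat every interior initial condition. Throughout this section:
\begin{itemize}
\item the game is $n\times n$, and its equilibrium is unique and fully mixed;
\item the graph is complete bipartite, with $m\ge n+1$ players on each side;
\item all players use RD.
\end{itemize}
We write $x_i,\xi_i$ for row players and $y_j,\zeta_j$ for column players. The vectors $p_i=x_i-x^*$ and $q_j=y_j-y^*$ lie in the space $\R^n_0$ of vectors with sum zero. Since $Ay^*=0$ and $A^\top x^*=0$, a match between $i$ and $j$ follows the field
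\[
X_{ij}:\qquad\dot\xi_i=Aq_j,\qquad\dot\zeta_j=-A^\top p_i .
\]
Both $A$ and $A^\top$ map $\R^n_0$ bijectively onto the space of scores. Indeed, if $q\in\R^n_0$ and $Aq$ is constant, then pairing with $x^*$ gives $Aq=0$. So $y^*+tq$ is optimal for small $t$, and $q=0$.

The \emph{energy}
\[
\mathcal E=\sum_i\KL(x^*\|x_i)+\sum_j\KL(y^*\|y_j)
\]
is a strictly convex and coercive function of the state. Its gradient is $((p_i)_i,(q_j)_j)$, so every $X_{ij}$ conserves it. Each level set $\Sigma$ of positive energy is diffeomorphic to a sphere. By Lemma~\ref{lem:volume}, every match preserves the \emph{Liouville measure} $\nu$ on $\Sigma$, the probability measure proportional to surface measure divided by $|\nabla\mathcal E|$.

There is one obstruction to convergence to $\nu$. Let $\odot$ denote the entrywise product. For a partition $\mathcal P$ of the actions, let $U_{\mathcal P}$ be the space of vectors that are constant on its blocks.

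\begin{definition}
The game is \emph{lumpable} if there are partitions $\mathcal P$ of the rows and $\mathcal Q$ of the columns, with the same number of blocks, strictly between $1$ and $n$, such that
\[
A(y^*\odot U_{\mathcal Q})\subseteq U_{\mathcal P}\qquad\text{and}\qquad A^\top(x^*\odot U_{\mathcal P})\subseteq U_{\mathcal Q}.
\]
\end{definition}

In a lumpable game, actions in the same block earn the same payoff whenever the opponent mixes within each block in the equilibrium proportions.

\begin{theorem}\label{thm:ergodic}
In the setting of this section, the following are equivalent.
\begin{enumerate}
\item[(a)] The game is not lumpable.
\item[(b)] From every initial state of positive energy, the law of $Z_k$ converges in total variation to the Liouville measure on its level set.
\end{enumerate}
When they hold, the convergence is exponentially fast, uniformly on each level set.
\end{theorem}

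\subsection{Orbits of the Matching Flows}

The \emph{orbit} of a state is the set reached from it by following the fields $X_{ij}$, in any order, for positive or negative times. We show that each level set is a single orbit. The first step shows that the players cannot remain confined to proper subspaces.

\begin{lemma}\label{lem:span}
If the game is not lumpable, then every orbit of positive energy contains a state with two properties. The $q_j$ span $\R^n_0$, and there are $n+1$ row players such that the vectors $p_i$ of any $n-1$ of them span $\R^n_0$.
\end{lemma}

\begin{proof}
Let $V=\operatorname{span}\{p_i\}$ and $V'=\operatorname{span}\{q_j\}$. Choose a state $z$ in the orbit that maximizes $\dim V+\dim V'$. Both dimensions are lower semicontinuous, so both are constant on the part of the orbit near $z$. Select row and column players whose vectors form bases of $V$ and $V'$ at $z$. They still give bases at nearby points of the orbit. As $m\ge n+1$, at least two players on each side are not selected. Let $i$ and $j$ be an unselected row player and an unselected column player.

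At any point of the orbit near $z$, match $i$ with a selected column player $j'$. The selected row players do not move, so $p_i$ stays in the fixed space $V$. Its velocity $S(x_i)Aq_{j'}$ therefore lies in $V$. Thus $S(x_i)AV'\subseteq V$, and symmetrically $S(y_j)A^\top V\subseteq V'$. Both maps are injective on $\R^n_0$. So $V$ and $V'$ have the same dimension $r$, and near $z$ on the orbit
\begin{equation}\label{eq:spaces}
V'=S(y_j)A^\top V .
\end{equation}
Positive energy gives $r\ge1$.

Starting from $z$, let $i$ play the $r$ selected column players in turn, for small times of either sign. Neither $V$ nor $y_j$ changes, so $V'$ does not change, by \eqref{eq:spaces}. Hence the displacement of $\xi_i$ lies in $AV'$. Its derivatives with respect to the $r$ times, at zero, form a basis of $AV'$. By the inverse function theorem, every small displacement in $AV'$ is attained.

Let $U=AV'+\R\one$, a space of dimension $r+1$, and evaluate $x_i$ at $z$. We have shown that
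\[
x_i\odot\exp(w)\in V+\R x^*\qquad\text{for all small }w\in U .
\]
Differentiating once at $w=0$ and comparing dimensions gives $x_i\odot U=V+\R x^*$. Differentiating twice then gives $w\odot w'\in U$ for all $w,w'\in U$. So $U$ is a subalgebra of $\R^n$ containing $\one$, which means that $U=U_{\mathcal P}$ for a partition with $r+1$ blocks. The entrywise ratio $x^*/x_i$ is a positive element of $U$, so
\[
U_{\mathcal P}=AV'+\R\one,\qquad x^*\odot U_{\mathcal P}=V+\R x^* .
\]
Symmetrically, some partition $\mathcal Q$ with $r+1$ blocks satisfies $U_{\mathcal Q}=A^\top V+\R\one$ and $y^*\odot U_{\mathcal Q}=V'+\R y^*$. Therefore $A(y^*\odot U_{\mathcal Q})=AV'\subseteq U_{\mathcal P}$, and likewise for $A^\top$. Since the game is not lumpable, $r+1=n$.

Thus $V=V'=\R^n_0$. The construction above now moves an unselected row player to any nearby score, without moving other row players and with the $q_j$ still spanning. Apply it to two unselected row players in turn, each time avoiding finitely many hyperplanes. Together with the $n-1$ selected ones, they have the required property.
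\end{proof}

\begin{lemma}\label{lem:brackets}
At a state as in Lemma~\ref{lem:span}, the tangent space of the level set is spanned by the fields
\[
X_{ij},\qquad[X_{ij},X_{i'j}],\qquad[X_{i''j},[X_{ij},X_{i'j}]],
\]
where $i,i',i''$ are distinct row players. Consequently, if the game is not lumpable, every level set of positive energy is a single orbit.
\end{lemma}

\begin{proof}
Let the covector $((\alpha_i)_i,(\beta_j)_j)$, with $\alpha_i,\beta_j\in\R^n_0$, annihilate these fields. We show that it is a multiple of $\nabla\mathcal E$. Put $w_i=A^\top p_i$ and $v_i=A^\top\alpha_i$, modulo $\one$. Annihilating $X_{ij}$ means
\begin{equation}\label{eq:first}
\langle v_i,q_j\rangle=\langle w_i,\beta_j\rangle .
\end{equation}
The $q_j$ span $\R^n_0$, so every linear relation among the $w_i$ also holds among the $v_i$. The $w_i$ span the space of scores. Hence $v_i=\Lambda w_i$ for all $i$, for a linear map $\Lambda$ of that space.

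Fix $j$, write $y=y_j$, and represent each score by the vector with mean zero under $y$. The bracket $[X_{ij},X_{i'j}]$ moves only $i$ and $i'$:
\[
\dot\xi_i=AS(y)w_{i'},\qquad\dot\xi_{i'}=-AS(y)w_i .
\]
Bracketing it with $X_{i''j}$ replaces $S(y)$ by its derivative in the score direction $-w_{i''}$. The derivative of a covariance in a score direction is the third joint central moment. So annihilating the two brackets means that
\[
\sum_ay_a\,(\Lambda w_i\odot w_{i'}-\Lambda w_{i'}\odot w_i)_a\,u_a=0\qquad\text{for }u=\one\text{ and for }u=w_{i''}.
\]
Take $i,i'$ among the $n+1$ row players of Lemma~\ref{lem:span}. The vectors $w_{i''}$ of the other $n-1$, together with $\one$, span $\R^n$. The vector in parentheses therefore vanishes. By bilinearity,
\[
\Lambda w\odot w'=\Lambda w'\odot w\qquad\text{for all }w,w'\text{ with mean zero}.
\]
Choosing $w'$ with $w'_a=1$ shows that $(\Lambda w)_a=\lambda_aw_a$ for constants $\lambda_a$. Since $\Lambda w$ has mean zero whenever $w$ does, all $\lambda_a$ equal one number $\lambda$. Thus $\alpha_i=\lambda p_i$ for all $i$, and \eqref{eq:first} gives $\beta_j=\lambda q_j$ for all $j$.

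By the Chow--Rashevskii theorem, an orbit contains a neighborhood of any of its points at which the brackets span the tangent space \citep{Jur97}. The flows carry this neighborhood to every other point of the orbit. So all orbits in $\Sigma$ are open, and $\Sigma$ is connected.
\end{proof}

\subsection{Convergence from Every Initial Condition}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
Suppose that the game is lumpable. The states with all $\xi_i\in\log x^*+U_{\mathcal P}$ and all $\zeta_j\in\log y^*+U_{\mathcal Q}$ form an invariant affine subspace through the equilibrium. It is proper and has positive dimension. It meets each level set in a nonempty $\nu$-null set, so (b) fails.

Now assume (a), fix a level set $\Sigma$, and let $P$ be the transition kernel on it.

\emph{Absolutely continuous laws converge.} On densities in $L^2(\nu)$, the flow on an edge $e$ acts by a strongly continuous unitary group. By Stone's theorem, its average over the exponential duration is $(I-\mathrm i\tau H_e)^{-1}$ with $H_e$ self-adjoint. This operator equals $(I+J_e)/2$ with $J_e$ unitary. So one step acts by $(I+J)/2$, where $J$ is a contraction. The binomial theorem gives
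\[
\|2^{-k}(I+J)^k(I-J)\|\le2^{1-k}\binom{k}{\lfloor k/2\rfloor}\to0 .
\]
The range of $I-J$ is dense in the orthogonal complement of $\ker(I-J)$. Hence the powers of $(I+J)/2$ converge strongly to the projection onto its fixed functions.

A fixed function $f$ is an average of unitary images of itself. By strict convexity of the norm and by continuity, it is invariant under every flow. For real $f$ and any $c$, the set of Lebesgue density points of $\{f>c\}$ is then a union of orbits. By Lemma~\ref{lem:brackets}, it is empty or all of $\Sigma$, so $f$ is constant. Approximating in $L^1$, we obtain $\mu P^k\to\nu$ in total variation for every probability measure $\mu\ll\nu$.

\emph{All laws converge uniformly.} Fix $z\in\Sigma$. The images of the countably many maps
\begin{equation}\label{eq:words}
(t_1,\dots,t_k)\mapsto\Psi^{e_k}_{t_k}\circ\dots\circ\Psi^{e_1}_{t_1}(z)
\end{equation}
cover $\Sigma$. By Sard's theorem one of these maps is a submersion at some point. Being real analytic, it is also a submersion at a point where all times are positive.

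We use the following consequence of the implicit function theorem (\citealp[Lemma~6.3]{BLMZ15}; \citealp[Lemma~3.2]{AMM22}). Let $F(z',t)$ be $C^1$, let $F(z,\cdot)$ be a submersion at $t_0$, and let $t$ have a continuous density that is positive at $t_0$. Then, for all $z'$ near $z$, the law of $F(z',t)$ dominates a fixed positive multiple of volume on a fixed nonempty open set.

By compactness, $\Sigma$ is therefore covered by finitely many open sets $O_b$, with probability measures $\mu_b\ll\nu$, integers $k_b$ and a constant $c>0$, such that $P^{k_b}(z',\cdot)\ge c\mu_b$ for $z'\in O_b$. Choose $k$ so large that every $\mu_bP^{k-k_b}$ is within $1/4$ of $\nu$ in total variation. Then $P^k(z',\cdot)$ and $P^k(z'',\cdot)$ are within $1-c/2$ of each other for all $z',z''$. So $P^k$ is a strict contraction in total variation, which proves (b) and the exponential rate.
\end{proof}

We can now recover, in any dimension, the description of the average opponent that \citet{P21} proved for cyclic $2\times2$ games.

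\begin{corollary}\label{cor:every}
Suppose that the game is not lumpable, and start from any state of positive energy. Fix a row player $i$, a deviation $\phi$, a finite Borel partition, and a Borel set $\Omega$ with $\nu(x_i\in\Omega)>0$. Then almost surely:
\begin{enumerate}
\item[(i)] $\Reg_i(\phi)=o(T)$ and $\MR_i=o(T)$;
\item[(ii)] the average strategy of the opponents of $i$, over the times when $i$ plays a strategy in $\Omega$, converges to $y^*$.
\end{enumerate}
The symmetric statements hold for column players.
\end{corollary}

\begin{proof}
The chain $(Z_k,\omega_k)$ is uniformly ergodic, so the strong law holds for integrable functions from every initial state \citep[Theorem~17.0.1]{MT09}. Each flow preserves $\nu$. Hence the time average of a bounded Borel function over the matches on any one edge converges almost surely to its $\nu$-mean.

Let $\psi$ be a bounded Borel map from the simplex to $\R^n_0$, and let $l\ne i$ be another row player. The $\nu$-mean of $\langle\psi(x_i),\xi_l\rangle$ is unchanged by the flow of $X_{lj}$, which does not move $x_i$. Differentiating in time gives
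\begin{equation}\label{eq:meanzero}
\E_\nu\langle\psi(x_i),Ay_j\rangle=0 .
\end{equation}
Taking $\psi(x)=\phi(x)-x$ proves the first half of (i). The second half follows by applying it to a $\theta$-net and letting $\theta\to0$. Taking $\psi=\mathbb{I}_\Omega\,p$ for all $p\in\R_0^n$ shows that $A\,\E_\nu[\mathbb{I}_\Omega(x_i)q_j]$ is a constant vector. Hence $\E_\nu[\mathbb{I}_\Omega(x_i)q_j]=0$, which gives (ii).
\end{proof}

At zero energy the players stay at the equilibrium and have no regret. So (i) holds from every interior initial condition.

\subsection{Tightness of the Regret Bound}

The external regret of RD is bounded, and one might hope for the same here. The next result shows that the exponent $1/2$ in Theorem~\ref{thm:main} is optimal, already for a swap of two actions.

\begin{theorem}\label{thm:lower}
In the setting of this section, let $n\ge3$ and suppose that the game is not lumpable. Let $\phi$ move the probability of action $1$ to action $2$. From every state of positive energy, $\Reg_i(\phi)/\sqrt T$ converges in law to a centered normal variable with positive variance. In particular $\liminf_{T\to\infty}\E\,\MR_i/\sqrt T>0$, from every such state and from every smooth initial law.
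\end{theorem}

\begin{proof}
By symmetry, let $i$ be a row player. Its regret $r(z,\omega)$ in one match is the integral along the trajectory of the one-form
\[
\vartheta=x_{i,1}\,d(\xi_{i,2}-\xi_{i,1}).
\]
The function $\bar r(z)=\E_\omega r(z,\omega)$ is continuous on $\Sigma$, and has $\nu$-mean zero by \eqref{eq:meanzero}. The kernel $P$ preserves continuity. By Theorem~\ref{thm:ergodic}, the series $u=\sum_{k\ge0}P^k\bar r$ converges uniformly to a continuous function with $u-Pu=\bar r$. The variables
\[
r(Z_k,\omega_k)+u(Z_{k+1})-u(Z_k)
\]
are thus martingale differences, bounded in absolute value by $2s_k+2\|u\|_\infty$. By the strong law, their conditional variances average to their variance $v$ under $\nu\otimes\pi$. The martingale central limit theorem gives the normal limit. It remains to prove that $v>0$.

Suppose that $v=0$. By continuity, $r(z,\omega)=u(z)-u(\Psi_\omega z)$ for all $z$ and $\omega$, and this extends to negative times. So the composition of $u$ with each map \eqref{eq:words} is smooth. Since $\Sigma$ is one orbit, every point of $\Sigma$ is the image of a point at which such a map is a submersion. Hence $u$ is smooth.

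The form $\vartheta'=\vartheta+du$ on $\Sigma$ annihilates all the matching fields. If it annihilates two fields $X$ and $Y$, then $\vartheta'([X,Y])=-d\vartheta(X,Y)$. The right side vanishes unless both $X$ and $Y$ move player $i$. In each bracket of Lemma~\ref{lem:brackets}, the two arguments move disjoint sets of row players. So $\vartheta'$ annihilates all the fields of that lemma. These span the tangent space on a nonempty open subset of $\Sigma$, and there $\vartheta'=0$ and $d\vartheta=0$.

We may shrink this subset so that some $q_j$ is nonzero on it. Then its projection to $\xi_i$ is a submersion. So $dx_{i,1}\wedge d(\xi_{i,2}-\xi_{i,1})$ vanishes on an open set of scores. This is impossible, because $\partial x_{i,1}/\partial\xi_{i,3}=-x_{i,1}x_{i,3}\ne0$.

The last claim follows from $\MR_i\ge\max\{\Reg_i(\phi),0\}$ and Fatou's lemma.
\end{proof}

\section{Examples}\label{sec:examples}

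\subsection{Games That Are Not Lumpable}

Almost no game with a unique, fully mixed equilibrium is lumpable. To see this, fix $x^*$ and $y^*$, and consider the linear space of matrices with $Ay^*=0$ and $A^\top x^*=0$. A lumping forces
\[
\sum_{b\in Q}(A_{ab}-A_{a'b})y_b^*=0
\]
for two distinct rows $a,a'$ and a nonempty proper set $Q$ of columns. This linear condition is nontrivial. It fails for $A=uv^\top$ when $u\perp x^*$, $v\perp y^*$, $u_a\ne u_{a'}$ and $\sum_{b\in Q}v_by^*_b\ne0$. There are finitely many such conditions, so the claim follows by integrating over $x^*$, $y^*$ and the value.

For $n=3$, a lumping has a block consisting of a single row, and that row must have two equal entries. The games studied numerically by \citet{P21} are
\[
\begin{bmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{bmatrix},\qquad
\begin{bmatrix}0&-1&2\\1&0&-1\\-2&1&0\end{bmatrix},\qquad
\begin{bmatrix}1&-1&1.2\\1&0&-1\\-1&1&-0.5\end{bmatrix}.
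\]
Each has a unique, fully mixed equilibrium, and no row has a repeated entry. So the results of Section~\ref{sec:ergodic} apply to all three, with four or more players per side. In particular, suppose that every player of Rock--Paper--Scissors starts at the same non-uniform interior strategy. A fixed pair then fails to minimize mosaic regret. Among eight randomly matched players, for each partition, every player almost surely has sublinear mosaic regret.

\subsection{Large Populations}

The Liouville measure also gives an explicit long-run law for the strategy of an individual.

\begin{corollary}
In the setting of Section~\ref{sec:ergodic}, suppose that the game is not lumpable. Let all row players start at $x^0$ and all column players at $y^0$, where $(x^0,y^0)\ne(x^*,y^*)$ is interior. As $k\to\infty$ and then $m\to\infty$, the law of $(x_1,y_1)$ converges in total variation to
\[
\mu_\beta=\mathrm{Dirichlet}(\beta x^*)\otimes\mathrm{Dirichlet}(\beta y^*).
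\]
Here $\beta>0$ is the unique number for which $\chi(x,y)=\KL(x^*\|x)+\KL(y^*\|y)$ has $\mu_\beta$-mean $\chi_0=\chi(x^0,y^0)$.
\end{corollary}

\begin{proof}
This is the classical equivalence of ensembles. Since $d\xi=dx/\prod_ax_a$, the measure $\mu_\beta$ has density proportional to $\exp(-\beta\chi)$ in scores. The mean of $\chi$ decreases strictly and continuously from $\infty$ to $0$ as $\beta$ grows, which determines $\beta$. Let $f_m$ be the density of a sum of $m$ independent copies of $\chi$ under $\mu_\beta$. The law of $(x_1,y_1)$ under $\nu$ has density $f_{m-1}(m\chi_0-\chi)/f_m(m\chi_0)$ with respect to $\mu_\beta$.

Let $\mathrm{vol}(t)$ be the volume of $\{\chi\le t\}$ in scores. By convexity, $\mathrm{vol}(t)/t^{2n-2}$ is nonincreasing, so $\mathrm{vol}'(t)\le(2n-2)\mathrm{vol}(t)/t$. The minimum of $\chi$ is nondegenerate, so $\mathrm{vol}(t)=O(t^{n-1})$ near $0$. Thus $f_1(t)$, which is proportional to $\exp(-\beta t)\mathrm{vol}'(t)$, is bounded and has finite variance. For such variables the densities of the standardized sums converge uniformly to the normal density \citep[Chapter~VII]{Pet75}. The ratio above therefore tends to $1$ pointwise, and Scheff\'e's lemma concludes the proof.
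\end{proof}

\section{Discussion}\label{sec:discussion}

The conservation laws used here are well known for a fixed pair and for networks in which all edges are active at once \citep{Hof96,PS14,MPP18,BP19}. There they lead to recurrence. Noise in the payoffs or in the sampled actions breaks the conservation of KL divergence and tends to push play to the boundary \citep{BNP21,EP23}. Random matching keeps the conservation laws of RD and adds mixing, as collisions do in the gas model of \citet{Kac56}. Kinetic models of randomly matched players with other update rules were studied by \citet{PRS21}. Gibbs ensembles for conservative population dynamics go back to \citet{Ker57}, and Dirichlet laws arise for stochastic replicator dynamics in \citet{HI09}.

Several techniques are borrowed. Deriving near-invariance from an entropy budget follows \citet{GPV88}. Paying for a choice made in hindsight with mutual information follows \citet{RZ16}. The passage from Lie brackets to ergodicity is standard for randomly switched flows \citep{BH12,BLMZ15}, and \citet{AMM22} carried it out for conservative fluid models. The subalgebra in Lemma~\ref{lem:span} is the structure that \citet{OI18} found in families that are affine in both probabilities and scores. To our knowledge, the use of a third player to turn external regret into $\Phi$-regret, the resulting bounds, and the lumpability criterion are new.

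Our guarantees concern populations in which everyone follows the same learning rule, and they do not extend to adversarial opponents. They also do not describe the typical behavior of a fixed pair. We do not know whether the rate $\widetilde O(\sqrt T)$ holds uniformly in $N$, or how few players suffice in Theorem~\ref{thm:ergodic}. For RD, the entropy budget is available in general-sum games too, since it rests only on volume preservation and bounded payoffs. The potentials of Lemma~\ref{lem:potential} and the cancellation of payoffs use the zero-sum structure, and it would be interesting to know which other games admit substitutes for them.

\end{document}
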